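# Inertia can make the self-adaptive algorithm for the split common null point problem logarithmically slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case error after $N$ steps of Tang's weakly convergent inertial algorithm (J. Inequal. Appl. 2019:17) on affine split problems with a normalized source condition. Let $\rho\in(0,4)$ be the step size parameter, let $(n+1)^{-q}$, $q>1$, be the safeguard on the inertial term, and let $a$ be the inertia used while the safeguard is inactive. If $a>1-\rho/4$, the worst-case error has exact order $(\log N)^{1/2-q}$. The upper bound holds in all Banach spaces admitted by Tang, and the lower bound holds in $\ell^p$ for every sufficiently large $p$. Without inertia, and for $2\le\rho<4$, the best rate valid in all these spaces is polynomial, with an explicit exponent. In this range every $a>0$ makes the worst-case exponent strictly smaller. The examples are finite dimensional and depend on $N$.

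**MSC:** 47H05; 47J25; 65J15; 90C25

**Keywords:** Split common null point problem; Inertial technique; Self-adaptive step size; Source condition; Lower bound

## 1 Introduction

The split common null point problem of Byrne, Censor, Gibali and Reich [4] asks for a point $x$ with
$$0\in Ax,\qquad 0\in B(Tx),\tag{1.1}$$
where $A,B$ are maximal monotone and $T$ is bounded and linear. Takahashi [11] and Alofi et al. [1] studied it in Banach spaces. Tang [12] took $T$ from a Hilbert space $H$ into a uniformly convex and 2-uniformly smooth space $E$. Combining the inertia of Alvarez and Attouch [2] with a step size in the style of López et al. [9], Tang obtained a weak convergence theorem for
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=J_r^A\big(w_n-\lambda_nT^*J(I-Q_\mu^B)Tw_n\big).\tag{1.2}$$
Here $J$ is the duality mapping, $J_r^A$ and $Q_\mu^B$ are resolvents, and $\lambda_n$ is computed without knowing $\|T\|$. The inertial term is meant to speed up the iteration. As a safeguard, its norm is kept below a summable sequence $\epsilon_n$.

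A rate of convergence needs a further hypothesis, and for affine problems the standard one is a source condition. It gives the rate $N^{-1/2}$ when $E$ is a Hilbert space and there is no inertia (Remark 3.4). For related rates with a Banach domain and a Hilbert data space, see Jin [6].

**Question 1.1** What rate can (1.2) guarantee under a source condition, and does inertia improve it?

We answer this for affine problems, in terms of the worst-case error after $N$ steps. Let $\epsilon_n=(n+1)^{-q}$ with $q>1$. Let $\rho$ be the step size parameter and $a$ the value of $\alpha_n$ when the safeguard is inactive. The strictly decreasing function $\kappa$ below is defined in Sect. 2; it has $\kappa(2)=0.182\ldots$ and $\kappa(4)=0$.

* If $a>1-\rho/4$, the worst-case error is $O((\log N)^{1/2-q})$. This order is attained in $\ell^p$ for all large $p$ (Theorems 3.2 and 3.6).
* If $2\le\rho/(1-a)\le4$, every exponent above $\kappa(\rho/(1-a))$ fails in $\ell^p$ for all large $p$ (Theorem 3.7).
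* Without inertia, the error is $O(N^{-\kappa(\rho)})$ for $2\le\rho<4$ (Theorem 3.3). By the preceding item, this exponent is sharp over Tang's class of spaces.

The closest earlier work concerns matching pursuit, which corresponds to an $\ell^\infty$ residual, unit-norm rows and no inertia. DeVore and Temlyakov [5] proved the exponent $1/6$ for it, and Sil'nichenko [10] improved this to $\kappa(2)$. Klusowski and Siegel [7], building on Livshitz and Temlyakov [8], showed that $\kappa(2)$ is sharp. The equation defining $\kappa$ appears in [7] for $\rho\le2$, and Theorem 3.3 adapts Sil'nichenko's idea. From [7, 8] we also take the plan of prescribing the orbit first and the problem afterwards. The new points are the slowdown caused by safeguarded inertia, its exact logarithmic order, and the exact realization of the orbits in a fixed $\ell^p$ with $p<\infty$.

Section 2 contains three auxiliary lemmas. The upper and lower bounds are proved in Sect. 3 and applied to the choice of parameters in Sect. 4.

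## 2 Preliminaries

All spaces are real. The letters $c,C$ denote positive constants that may change from line to line. For $p>2$, an $L^p$ space is uniformly convex and 2-uniformly smooth, and its duality mapping is Lipschitz with a constant depending only on $p$. For a unit vector $u$ we have $Ju=j(u)$ pointwise, where $j(t)=|t|^{p-2}t$.

The first lemma is a form of the argument in [5].

**Lemma 2.1** *Let $M<N$, $\theta>0$, $1\le b_M\le\dots\le b_N$ and $K\ge\mathcal E_M\ge\dots\ge\mathcal E_N>0$. Suppose that*
$$\mathcal E_n-\mathcal E_{n+1}\ge\theta\max\Big\{\mathcal E_n\frac{b_{n+1}-b_n}{b_n},\ \frac{\mathcal E_n^2}{b_n^2}\Big\},\qquad M\le n<N.$$
*Then $\mathcal E_N^{2+2/\theta}\le C(K,\theta)\,b_M^2/(N-M)$.*

*Proof* Since $1-\theta t\le(1+t)^{-\theta}$ for $t\geq0$, the sequence $\mathcal E_nb_n^\theta$ is nonincreasing. Thus $b_N\le b_M(K/\mathcal E_N)^{1/\theta}$. Summing the second bound gives $K\ge\theta(N-M)\mathcal E_N^2/b_N^2$, and the claim follows. □

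The next lemma realizes nonsymmetric matrices through the duality mapping.

**Lemma 2.2** *Let $0<\sigma<1\le K$. For every sufficiently large $p$ there is $\eta_p>0$ with the following property. Let $I$ be finite, and let $(\Gamma_{mn})_{m,n\in I}$ have unit diagonal and satisfy*
$$\Gamma_{mn}=\zeta_{mn}+\xi_m\xi_n'\quad(m\ne n),\qquad|\zeta_{mn}|\le\sigma,\quad\sum_{m\ne n}|\zeta_{mn}|\le K,\quad|\xi_m|,|\xi'_n|\le\eta_p.\tag{2.1}$$
*Then a finite dimensional $L^p$ space contains unit vectors $u_n$ and vectors $f_n$ with*
$$\langle Ju_m,u_n\rangle=\Gamma_{mn},\qquad\langle Ju_m,f_n\rangle=\delta_{mn},\qquad\|f_n\|\le4/(1-\sigma).$$

*Proof* Let the random variable $Y$ equal $y$ with probability $1-1/p$ and $-(p-1)^{1/(p-1)}y$ otherwise, with $y$ chosen so that $\mathbb EY=1$. Then $\mathbb Ej(Y)=0$, and $\|Y\|_\infty\to1$ as $p\to\infty$. A suitable multiple $Y'$ of a variable with values $2,-1$ and probabilities $1/3,2/3$ satisfies $\mathbb EY'=0$ and $\mathbb Ej(Y')=1$.

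On a finite probability space take independent variables $Y_n,Z_n$, $n\in I$. Each $Y_n$ is a copy of $Y$. The law of $Z_n$ is the average of the laws of $2\xi'_nY$ and $j^{-1}(2\xi_n)Y'$, so $\mathbb EZ_n=\xi_n'$ and $\mathbb Ej(Z_n)=\xi_n$.

Put $\theta=(1+\sigma)/2$ and $\zeta_n=(\zeta_{mn})_m$ with $\zeta_{nn}=0$. Let $\mathbf 1_n$ be the unit vectors of $\ell^p(I)$, and set
$$u_n=\big(\theta^{1/p}(\mathbf 1_n+Y_n\zeta_n/\theta),\ Z_n,\ r_n\mathbf 1_n\big)\in L^p(\mathbb P;\ell^p(I))\oplus_pL^p(\mathbb P)\oplus_p\ell^p(I).$$
Since $\|\zeta_n\|_p\le\sigma^{1-1/p}K^{1/p}$ and $\sigma<\theta$, the $p$th power of the norm of the first component tends to $\theta$ as $p\to\infty$, uniformly in the data. For fixed $p$, the second component is uniformly small when $\eta_p$ is small. We can therefore choose $r_n>0$ with $\|u_n\|=1$ and $r_n^p\ge(1-\theta)/2$.

For $m\ne n$, independence gives
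$$\langle Ju_m,u_n\rangle=\theta\langle\mathbf 1_m,\mathbf 1_n+\zeta_n/\theta\rangle+\xi_m\xi_n'=\Gamma_{mn}.$$
Take $f_n=(0,0,r_n^{1-p}\mathbf 1_n)$. □

For $0\le\gamma\le6/5$ put
$$\tau=(1+\gamma)^{1/(2+\gamma)},\qquad\nu=\min_{t\ge1}(t^{-1-\gamma}+t-1)=\tau^{-1-\gamma}+\tau-1=\tau\frac{2+\gamma}{1+\gamma}-1.$$
The function $\gamma\nu$ has derivative $\tau-1+\tau^{-1-\gamma}(1-\gamma\log\tau)>0$, and it increases from $0$ to $1.033\ldots$. For $2\le\rho\le4$ we may thus define
$$\kappa(\rho)=\frac{\gamma}{4+2\gamma},\qquad\text{where }\ \gamma\nu=2-\frac\rho2.\tag{2.2}$$

**Lemma 2.3** *Let $0<\gamma\le6/5$. Put $G(t)=\nu+1-t$ on $[1,\tau]$ and $G(t)=t^{-1-\gamma}$ on $[\tau,\infty)$. The symmetric kernel given by $\mathcal K(u,v)=u^{-\gamma}G(v/u)$ for $0<u\le v$ is positive semidefinite. For all $u,v>0$,*
$$0<\mathcal K(u,v)\le uv^{-1-\gamma},\qquad|\partial_u\mathcal K(u,v)|\le v^{-1-\gamma}\quad(u\ne v).$$
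*Moreover, $-v^{1+\gamma}\partial_u\mathcal K(u,v)$ tends to $1$ as $u\downarrow v$ and to $\gamma\nu-1$ as $u\uparrow v$.*

*Proof* The linear part of $G$ is the tangent to $t^{-1-\gamma}$ at $\tau$. So $G$ is $C^1$ and $0<G(t)\le t^{-1-\gamma}$, which gives the first bound.

For $u>v$ we have $-v^{1+\gamma}\partial_u\mathcal K=-G'(u/v)\in(0,1]$. For $t=v/u>1$ the same quantity equals $t^{1+\gamma}(\gamma G+tG')$, which is $-1$ for $t\ge\tau$. On $[1,\tau]$ its derivative has the sign of $\gamma(\nu+1)-(2+\gamma)t<0$, so it decreases from $\gamma\nu-1$ to $-1$.

For positivity, write $\mathcal K(u,v)=(uv)^{-\gamma/2}k(\log(v/u))$ with $k(y)=e^{\gamma|y|/2}G(e^{|y|})$. In the sense of distributions,
$$(1+\gamma/2)^2k-k''=(2-\gamma\nu)\delta_0+(2+\gamma)\tau e^{\gamma|y|/2}1_{\{|y|<\log\tau\}}.$$
With $\beta=\frac\gamma2\log\tau\le0.15$, it follows that
$$\big((1+\gamma/2)^2+\omega^2\big)\hat k(\omega)=2-\gamma\nu+2\sqrt{1+\gamma}\,\log(1+\gamma)\int_0^1e^{-\beta(1-t)}\cos(\omega t\log\tau)\,dt.$$
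The integral is at least $-1/\pi-\beta/2>-0.4$. Its coefficient is at most $2.34$, while $2-\gamma\nu>0.96$. Hence $\hat k>0$, and $k$ is positive definite. □

## 3 Main results

### 3.1 The algorithm and its worst-case error

Let $H$ be a Hilbert space, $E$ a uniformly convex and 2-uniformly smooth Banach space, and $T:H\to E$ a nonzero bounded linear operator. Let $V\subset H$ be a closed subspace and $z\in H$. In (1.1) we take the normal cone operators $A=N_{z+V}$ and $B=N_{\{Tz\}}$. The task is thus to solve a linear equation on an affine subspace.

The starting points are assumed to satisfy the *source condition*
$$x_i-z=P_VT^*\phi_i,\qquad\phi_i\in E^*,\quad\|T\|\,\|\phi_i\|\le1\qquad(i=0,1).\tag{3.1}$$
All iterates lie in $z+V$, so the term $(I-J_r^A)w_n$ in Tang's step size vanishes. Algorithm 3.1 of [12], with $\rho_n\equiv\rho$, becomes the following.

**Algorithm 3.1** Fix $\rho\in(0,4)$, $\alpha\in[0,1)$ and a positive, nonincreasing, summable sequence $\{\epsilon_n\}$. Put $s=\rho/2$.

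*Iterative Step.* For $n\ge1$ let $v_n=x_n-x_{n-1}$. Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\max\{\|v_n\|,\|v_n\|^2\}\le\epsilon_n$, and compute
$$w_n=x_n+\alpha_nv_n,\qquad\lambda_n=\frac{s\|Tw_n-Tz\|^2}{\|T^*J(Tw_n-Tz)\|^2},\qquad x_{n+1}=w_n-\lambda_nP_VT^*J(Tw_n-Tz).$$

*Stop Criterion.* If $Tw_n=Tz$, stop, and put $x_k=w_n$ and $\alpha_k=0$ for $k>n$.

We fix a rule for choosing $\alpha_n$. It has *nominal inertia* $a$ if $\alpha_n=a$ whenever $\alpha\max\{\|v_n\|,\|v_n\|^2\}<\epsilon_n$. Taking the largest admissible $\alpha_n$ gives $a=\alpha$. The rule in [12, Examples 5.1 and 5.2] has $a=\alpha/2$. The upper bounds below hold for every rule.

Define
$$R_E(N)=\sup\|x_N-z\|,$$
where the supremum runs over all $H,V,T,z,x_0,x_1$ satisfying (3.1). The vector $x_N-z$ lies in the range of $P_VT^*$, so $\|x_N-z\|$ is the distance from $x_N$ to the solution set. Constants may depend on the parameters of the algorithm, but not on $N$ or on the problem.

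From now on we translate so that $z=0$. Put $\Delta_n=w_n-x_{n+1}$. Following Attouch and Cabot [3], let
$$t_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots\in[1,1/(1-\alpha)],\qquad\text{so that }\ t_n-1=\alpha_nt_{n+1}.$$
Since $v_{n+1}=\alpha_nv_n-\Delta_n$, the points $y_n=x_n+(t_n-1)v_n$ satisfy
$$y_{n+1}=y_n-t_{n+1}\Delta_n.\tag{3.2}$$

### 3.2 Upper bounds for Algorithm 3.1

Scaling $T$ does not change the iteration, so in this subsection $\|T\|=1$. Put $d_n=\|Tw_n\|$, $c_n=\lambda_nd_n$ and $g_n=P_VT^*JTw_n/d_n$. Then
$$\Delta_n=c_ng_n,\qquad\langle g_n,w_n\rangle=d_n,\qquad\|\Delta_n\|^2\le sc_nd_n,\qquad c_n\ge sd_n.\tag{3.3}$$
The first three relations and the Cauchy–Schwarz inequality give $c_nd_n\le s\|w_n\|^2$.

Let $|x|_*=\inf\{\|\phi\|:P_VT^*\phi=x\}$. Then $|g_n|_*\le1$, and $|\langle x,x'\rangle|\le|x|_*\|Tx'\|$ for $x'\in V$. The quantity $|x_n|_*+\frac\alpha{1-\alpha}|v_n|_*$ grows by at most $c_n/(1-\alpha)$ in step $n$. Define
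$$b_1=\frac{1+\alpha}{1-\alpha},\qquad b_{n+1}=b_n+\frac{c_n}{1-\alpha}.$$
We obtain
$$|w_n|_*\le b_n,\qquad\|w_n\|^2\le b_nd_n,\qquad c_n\le sb_n,\qquad b_n\le C^n.\tag{3.4}$$
In particular, the algorithm can stop only at $0$.

**Theorem 3.2** *There are $c,C>0$, independent of $E$, such that for $N\ge2$*
$$R_E(N)\le C\Big(\sum_{k\ge c\log N}\epsilon_k^2\Big)^{1/2}+CN^{-c}.$$
*If*
$$\rho(1-\alpha+2\alpha^2)<4(1-\alpha)^2,\tag{3.5}$$
*then $R_E(N)\le CN^{-c}$.*

Condition (3.5) is the relation between inertia and relaxation known from [3].

*Proof* We may assume that the algorithm does not stop before step $N$. The safeguard gives $\|y_n-x_n\|+\|y_n-w_n\|\le C\epsilon_n$ and
$$(t_{n+1}-1)\|\Delta_n\|\le C\alpha_{n+1}(\|v_{n+1}\|+\epsilon_n)\le C\epsilon_n.$$
Expanding (3.2) and using (3.3), we get
$$\|y_{n+1}\|^2\le\|y_n\|^2-(2-s)c_nd_n+C\epsilon_n\|\Delta_n\|\le\|y_n\|^2-\tfrac{2-s}2c_nd_n+C_1\epsilon_n^2.$$
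Put $S_n=\sum_{k\ge n}\epsilon_k^2$ and $\mathcal E_n=\|y_n\|^2+C_1S_n$. Then $\mathcal E_n-\mathcal E_{n+1}\ge\frac{2-s}2c_nd_n$, $\mathcal E_1\le C$ and $\|x_n\|^2\le C\mathcal E_n$. There is also $C_2$ such that $\mathcal E_n\ge C_2S_n$ implies $\|w_n\|^2\ge\mathcal E_n/4$.

By (3.4) we can take $M=\lceil c\log N\rceil\le N/2$ with $b_M^2\le C\sqrt N$. If $\mathcal E_N\le C_2S_M$, the first claim holds. Otherwise $\mathcal E_n>C_2S_n$ for $M\le n\le N$, and so $d_n\ge\mathcal E_n/(4b_n)$ there. Together with $c_n\ge sd_n$, this verifies the hypothesis of Lemma 2.1, which gives $\mathcal E_N\le CN^{-c}$.

Now assume (3.5). Put $K_0=\alpha(1+\alpha)/(1-\alpha)$ and
$$P_n=t_n\|x_n\|^2-(t_n-1)\|x_{n-1}\|^2=\|y_n\|^2-t_n(t_n-1)\|v_n\|^2.$$
We have $\|x_{n+1}\|^2\le\|w_n\|^2-(2-s)c_nd_n$ and
$$\|w_n\|^2=(1+\alpha_n)\|x_n\|^2-\alpha_n\|x_{n-1}\|^2+\alpha_n(1+\alpha_n)\|v_n\|^2.$$
Convexity gives $\|v_{n+1}\|^2\le\alpha_n\|v_n\|^2+\|\Delta_n\|^2/(1-\alpha)$. Therefore
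$$P_{n+1}\le P_n+K_0\|v_n\|^2-(2-s)t_{n+1}c_nd_n,$$
$$t_{n+1}\|v_{n+1}\|^2\le(t_n-1)\|v_n\|^2+\frac{s}{1-\alpha}t_{n+1}c_nd_n.$$
By (3.5) there is $K_1$ with $K_0<K_1<(2-s)(1-\alpha)/s$. Redefine $\mathcal E_n=P_n+K_1t_n\|v_n\|^2$. Since $t_n-1\le K_0$,
$$\mathcal E_n\asymp\|w_n\|^2+\|v_n\|^2,\qquad\mathcal E_n-\mathcal E_{n+1}\ge c\,(c_nd_n+\|v_n\|^2).$$
By (3.3), (3.4) and $\mathcal E_n\le C$, the last expression dominates constant multiples of both $\mathcal E_nc_n/b_n$ and $\mathcal E_n^2/b_n^2$. Apply Lemma 2.1 with $M=1$. □

**Theorem 3.3** *If $\alpha=0$ and $2\le\rho<4$, then $R_E(N)\le CN^{-\kappa(\rho)}$, with $C$ depending only on $\rho$.*

*Proof* Let $\gamma\nu=2-s$. For $u\ge1$ put
$$d(u)=\inf\{d_n:b_n\le u\},\qquad U(u)=\gamma\nu\int_u^\infty d(v)\,dv.$$
Since $\|x_n\|^2-\|x_{n+1}\|^2\ge\gamma\nu c_nd_n$, either the algorithm stops or $d_n\to0$. Hence $d(u)=0$ for $u\ge\sup b_n$, and $U(b_m)\le\|x_m\|^2$.

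*Step 1.* We show that
$$U(u)\le u\,d(t)+(t-u)\,d(u),\qquad1\le u\le t.\tag{3.6}$$
This is trivial if $d(u)=0$. For $m\le n$,
$$\|x_m\|^2=\langle x_m,x_n\rangle+\langle x_m-x_n,x_m\rangle\le b_md_n+(b_n-b_m)d_m.$$
So (3.6) holds at the left endpoint $u_0$ of each maximal interval $[u_0,u_1)$ on which $d$ is constant.

On such an interval both sides of (3.6) are affine in $u$. If $u_1\le t$, the inequality also holds in the limit $u\uparrow u_1$, because it holds at $u_1$ and $d(u_0)\ge d(u_1)$. If $t<u_1$, its right side is constant and its left side decreases. This proves (3.6).

*Step 2.* Let
$$W(u)=\nu u^\gamma\int_u^\infty d(v)\,dv-\tau^{-1-\gamma}\int_u^{\tau u}v^\gamma d(v)\,dv.$$
This function is locally Lipschitz, and by (3.6), almost everywhere,
$$W'(u)=u^{\gamma-1}\big[U(u)-u\,d(\tau u)-(\tau-1)u\,d(u)\big]\le0.$$
Since $d$ is nonincreasing, Chebyshev's integral inequality bounds the subtracted term in $W$ by $\nu'u^\gamma\int_u^{\tau u}d(v)\,dv$, where
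$$\nu'=\frac1{\tau-1}\int_1^\tau t^{-2-\gamma}dt\le\frac{2+\gamma}{2(1+\gamma)}$$
by convexity. Moreover,
$$(1+\gamma)(\nu-\nu')\ge(2+\gamma)(\tau-1)-\gamma/2\ge\log(1+\gamma)-\gamma/2>0.$$
Thus $u^\gamma U(u)\le CW(u)\le CW(1)\le C$. Monotonicity of $d$ and $d\le1$ now give $d(u)\le Cu^{-1-\gamma}$.

*Step 3.* For $m\le n$ we have $\|x_n\|^2\le\|x_m\|^2\le b_nd_m$. Hence $\|x_n\|^2\le b_nd(b_n)\le Cb_n^{-\gamma}$, and
$$\|x_n\|^2-\|x_{n+1}\|^2\ge c\,d_n^2\ge c\|x_n\|^4/b_n^2\ge c\|x_n\|^{4+4/\gamma}.$$
So $\|x_n\|^{-2-4/\gamma}$ increases by at least a constant at each step, which is the claim. □

*Remark 3.4* If $E$ is a Hilbert space and $\alpha=0$, then $x_n=P_VT^*\phi_n$ with $\phi_{n+1}=\phi_n-\lambda_nTx_n$. Here $\|\phi_{n+1}\|^2-\|\phi_n\|^2=\lambda_n(c_nd_n-2\|x_n\|^2)\le0$. Hence $d_n\ge\|x_n\|^2$, and the argument of Step 3 gives $R_E(N)\le CN^{-1/2}$.

### 3.3 Lower bounds for Algorithm 3.1

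In this subsection the rule has nominal inertia $a$. The next lemma makes the algorithm follow a prescribed finite orbit and then stall.

**Lemma 3.5** *Let $0<\sigma<1\le K$. For every sufficiently large $p$ there are $\eta_p,c>0$ such that the following holds for all $L\ge1$.*

*Let $x_0,\dots,x_{L+1}$ be a basis of a Euclidean space $V$, with dual basis $x_0^*,\dots,x_{L+1}^*$. Put $w_n=x_n+a(x_n-x_{n-1})$ and $\Delta_n=w_n-x_{n+1}$. Let $d_0=1,d_1,\dots,d_{L+1}$ be positive numbers with consecutive ratios in $[2/3,3/2]$. Suppose that, for $1\le m\le L$ and $1\le n\le L+1$:*

1. *$\|\Delta_m\|^2\le s\langle\Delta_m,w_m\rangle$ and $\|x_n-x_{n-1}\|\le K$;*
2. *the numbers $\Gamma_{mn}=\dfrac{d_m\langle\Delta_m,w_n\rangle}{d_n\langle\Delta_m,w_m\rangle}$ satisfy (2.1);*
3. *$\|x_i\|\le K$ and $|\langle x_i,w_n\rangle|\le Kd_n$ for $i=0,1$;*
4. *$\sum_{k=0}^{L+1}d_k\|x_k^*\|\le K$ and $\|x_{L+1}-x_L\|\,\|x_{L+1}^*\|\le K$.*

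*Then*
$$R_{\ell^p}(N)\ge c\,\epsilon_L\|x_{L+1}\|\qquad\text{whenever }\ L<N\le c\,\big(d_{L+1}\|x_{L+1}^*\|\big)^{-2}.$$

*Proof* Constants may depend on $\sigma,K,p$, but not on $L$. Write $d=d_{L+1}$ and $x^*=x^*_{L+1}$.

*Step 1. The operator.* For $1\le m\le L$ put $g_m=d_m\Delta_m/\langle\Delta_m,w_m\rangle$. By condition 1 there is $\theta_m\ge0$ with
$$\|g_m\|^2+\theta_m^2=\frac{sd_m^2}{\langle\Delta_m,w_m\rangle}\le\frac{s^2d_m^2}{\|\Delta_m\|^2}\le s^2d_m^2\|x_m^*\|^2.\tag{3.7}$$
The last inequality uses $\langle x_m^*,\Delta_m\rangle=1+a$. By condition 4, $\sum_m(\|g_m\|+\theta_m)\le C$.

Put $g_{-1}=\sigma x_0/K$ and $g_0=\sigma x_1/K$. Extend $\Gamma$ to the indices $-1,\dots,L+1$ by $\Gamma_{mn}=\langle g_m,w_n\rangle/d_n$ for $m\le0<n$, and by $\delta_{mn}$ in the remaining positions. By condition 3, (2.1) holds with $K+2$ in place of $K$. Let $u_n,f_n\in E_0$ be given by Lemma 2.2.

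The vectors $x_0,w_1,\dots,w_{L+1}$ form a basis of $V$. Define $S:V\to E_0$ by
$$Sx_0=\sum_{m=-1}^L\langle g_m,x_0\rangle f_m,\qquad Sw_n=d_nu_n.$$
Testing on this basis gives $S^*Ju_m=g_m$ for $-1\le m\le L$.

Let $H=V\oplus\mathbb Re_*$ with $e_*$ a unit vector. Regard $E_0\oplus_p\mathbb R$ as a coordinate subspace of $\ell^p$. With a constant $\Lambda$ to be fixed in Step 3, define
$$Tx=\big(Sx,\ d\langle x^*,x\rangle\big)\quad(x\in V),\qquad Te_*=\Big(\sum_{m=1}^L\theta_mf_m,\ \Lambda\Big).$$
From $x_n=(w_n+ax_{n-1})/(1+a)$ we get $\|Sx_n\|/d_n\le1+\frac34\|Sx_{n-1}\|/d_{n-1}$. Hence $\|Tx_n\|\le Cd_n$ for $n\le L+1$. Condition 4 then gives $\|T|_V\|\le C$. These two bounds do not involve $\Lambda$.

*Step 2. The first $L$ steps.* Start from $\delta x_0,\delta x_1$, where $\delta=c\,\epsilon_L$ and $c$ is chosen small once $\Lambda$ is fixed. Since $x_i=(K/\sigma)P_VT^*(Ju_{i-1},0)$ for $i=0,1$, condition (3.1) holds. We also arrange $\delta K<\min\{1,\epsilon_L\}$. Then the rule selects $\alpha_n=a$ for $n\le L$, as long as the iterates are $\delta x_n$.

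The map $w_n\mapsto x_{n+1}$ is homogeneous, so we divide all iterates by $\delta$. For $n\le L$,
$$Tw_n=(d_nu_n,0),\qquad T^*JTw_n=d_n(g_n+\theta_ne_*).$$
By (3.7), $\lambda_n=\langle\Delta_n,w_n\rangle/d_n^2$, and the algorithm subtracts $\lambda_nd_ng_n=\Delta_n$. It therefore produces $x_2,\dots,x_{L+1}$.

*Step 3. The remaining steps.* For $k\ge L+1$, the symbols $x_k,w_k,v_k,y_k,\Delta_k$ now refer to the actual run divided by $\delta$. About its inertia we use only $0\le\alpha_k\le\alpha$. The function $\varphi(x)=\frac12\|Tx\|^2$ on $V$ satisfies
$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le C\|T(x-x')\|\le C\|x-x'\|,$$
and $\Delta_k=\lambda_k\nabla\varphi(w_k)$.

We show by induction that $\lambda_n\le\bar\lambda$ for $L<n\le N$, where $\bar\lambda$ is a small constant. Suppose this holds for $L<k<n$. By (3.2) and $\|T(y_k-w_k)\|\le C\|Tv_k\|$,
$$\varphi(y_{k+1})\le\varphi(y_k)-(\bar\lambda^{-1}-C)\|\Delta_k\|^2+C\|Tv_k\|^2.$$
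Also $\|Tv_{k+1}\|\le\alpha\|Tv_k\|+C\|\Delta_k\|$ and $\|Tv_{L+1}\|\le Cd$, so
$$\sum_{k=L+1}^n\|Tv_k\|^2\le Cd^2+C\sum_{k=L+1}^{n-1}\|\Delta_k\|^2.$$
Finally $\varphi(y_{L+1})\le Cd^2$. These constants are independent of $\bar\lambda$ and $\Lambda$. Fixing $\bar\lambda$ small and summing, we get
$$\varphi(y_n)+\sum_{k=L+1}^{n-1}\|\Delta_k\|^2\le Cd^2,\qquad\text{and hence}\qquad\|Tw_n\|\le C_1d.$$

It follows that $\sum_{k=L+1}^{n-1}\|\Delta_k\|\le Cd\sqrt N$. So $x_n$ and $w_n$ lie within $Cd\sqrt N$ of the segment
$$\{x_{L+1}+t(x_{L+1}-x_L):0\le t\le\alpha/(1-\alpha)\}.$$
The restriction on $N$ makes this distance at most $1/(2\|x^*\|)$. On the segment, $\langle x^*,\cdot\rangle\ge1$. Therefore $\langle x^*,x_n\rangle\ge\frac12$ and $\langle x^*,w_n\rangle\ge\frac12$.

In particular $Tw_n\ne0$, and the last coordinate of $JTw_n/\|Tw_n\|$ is at least $(2C_1)^{1-p}$. Pairing with $Te_*$ gives
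$$\|T^*JTw_n\|/\|Tw_n\|\ge\Lambda(2C_1)^{1-p}-C.$$
Fix $\Lambda$ so that the right side is at least $(2/\bar\lambda)^{1/2}$. Then $\lambda_n\le\bar\lambda$, and the induction closes.

At time $N$ we have $\|x_N\|\ge1/(2\|x^*\|)$, while condition 4 gives $\|x_N-x_{L+1}\|\le C/\|x^*\|$. Thus $\|x_{L+1}\|\le C\|x_N\|$. Multiplying by $\delta$ finishes the proof. □

Both applications of the lemma start from a two-sided sequence $(y_n)_{n\in\mathbb Z}$ and set
$$x_n=(1-a)\sum_{i\ge0}a^iy_{n-i}.\tag{3.8}$$
Then
$$\Delta_n=(1-a)(y_n-y_{n+1}),\qquad w_n=\sum_{i\ge0}\pi_iy_{n-i},\tag{3.9}$$
where $\pi_0=1-a^2$ and $\pi_i=(1-a)a^{i+1}$ for $i\ge1$. These weights are nonincreasing, they sum to $1$, and $\pi_1<\pi_0$. If $(y_n^*)$ is biorthogonal to $(y_n)$, then $(y_n^*-ay_{n+1}^*)/(1-a)$ is biorthogonal to $(x_n)$. Its projection onto $V$ is $x_n^*$.

**Theorem 3.6** *Let $a>1-\rho/4$. For every sufficiently large $p$ there are $c,C>0$ such that, for all large $N$,*
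$$R_{\ell^p}(N)\ge c\sqrt{\log N}\ \epsilon_{\lceil C\log N\rceil}.$$
*In particular, if $\epsilon_n=(n+1)^{-q}$ with $q>1$, then*
$$R_{\ell^p}(N)\asymp\sup_ER_E(N)\asymp(\log N)^{1/2-q}.$$

*Proof* The orbit has two parts of length $M\asymp\log N$. In the first, the residual decays geometrically while the error stays constant. In the second, the error grows by a factor of order $\sqrt M$.

*Step 1. A stationary orbit.* For $0<\omega<1$ take vectors with $\langle y_m,y_n\rangle=\omega^{|m-n|}$. They have the bounded biorthogonal sequence
$$y_n^*=\frac{(1+\omega^2)y_n-\omega y_{n-1}-\omega y_{n+1}}{1-\omega^2}.$$
Define $x_n$ by (3.8), and write $\langle\Delta_m,w_n\rangle=F(n-m)$. By (3.9),
$$F(0)=(1-a)(1-\omega)\sum_{i\ge0}\pi_i\omega^i,\qquad\|\Delta_m\|^2=2(1-a)^2(1-\omega).$$
The hypothesis says that $2(1-a)<s$. Fix $\omega$ so close to $1$ that $\|\Delta_m\|^2<sF(0)$.

For $k\ge1$ we have $F(-k)=\omega^kF(0)$ and
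$$\frac{F(k)}{(1-a)(1-\omega)}=\sum_{i\ge k}\pi_i\omega^{i-k}-\sum_{i<k}\pi_i\omega^{k-1-i}.$$
Both sums are nonnegative and strictly smaller than $\sum_i\pi_i\omega^i$. For the first, this follows from the monotonicity of $\pi_i$. For the second, it follows from the rearrangement inequality and $\pi_k>0$.

Thus $|F(k)|<F(0)$ for $k\ne0$. Both $F(k)$ and $\langle x_0,w_k\rangle$ decay exponentially in $|k|$, being convolutions of exponentially decaying sequences. So there are $\sigma_0<1$ and $0<h\le\log\frac32$ with
$$|F(k)|\le\sigma_0e^{-2h|k|}F(0)\quad(k\ne0),\qquad|\langle x_i,w_n\rangle|\le Ce^{-hn}\quad(i=0,1,\ n\ge1).\tag{3.10}$$

*Step 2. A drift.* Let $M\ge1$ and $L=2M$. Let $e_0$ be a unit vector orthogonal to all $y_n$, and let $\eta>0$ be small. Replace $x_n$ by $x_n+\eta\sqrt{(n-M)_+}\,e_0$, and put
$$d_n=e^{-hn}\quad(n\le M),\qquad d_n=e^{-hM}\sqrt{1+h(n-M)}\quad(n\ge M).$$
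Then $|\log(d_{n+1}/d_n)|\le h$, and $\sum_{n=0}^{L+1}d_n$ is bounded independently of $M$. The biorthogonal sequence from Step 1 is still biorthogonal to the new vectors.

The $e_0$-component of $\Delta_m$ vanishes for $m<M$ and is $O(\eta\,d_M/d_m)$ otherwise. That of $w_n$ vanishes for $n\le M$ and is $O(\eta\,d_n/d_M)$ otherwise. Consequently $\|\Delta_m\|^2$ and $\langle\Delta_m,w_m\rangle$ change by $O(\eta^2)$, and
$$\Gamma_{mn}=\frac{F(n-m)}{F(0)+O(\eta^2)}\cdot\frac{d_m}{d_n}+\xi_m\xi_n',\qquad\xi_m,\xi_n'=O(\eta).$$
All these estimates are uniform in $M$.

By (3.10), there are $\sigma<1$ and $K$, independent of $M$ and of small $\eta$, for which conditions 1–4 hold, apart from the bound $\eta_p$ in (2.1). Choose $p$ large for these $\sigma,K$. Then fix $\eta$ so that $|\xi_m|,|\xi_n'|\le\eta_p$.

*Step 3.* We have $\|x_{L+1}\|\ge\eta\sqrt M$ and $d_{L+1}\|x^*_{L+1}\|\le C\sqrt Me^{-hM}$. With $M=\lceil h^{-1}\log N\rceil$, Lemma 3.5 applies for large $N$ and gives $R_{\ell^p}(N)\ge c\sqrt M\,\epsilon_{2M}$. The matching upper bound for $\epsilon_n=(n+1)^{-q}$ is Theorem 3.2. □

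**Theorem 3.7** *Let $\epsilon_n=(n+1)^{-q}$ with $q>1$, and let $2\le\rho/(1-a)\le4$. For each $\kappa'>\kappa(\rho/(1-a))$ and every sufficiently large $p$,*
$$R_{\ell^p}(N)\ge N^{-\kappa'}\qquad\text{for all large }N.$$

*Proof* By (2.2) we can choose $\gamma\in(0,6/5]$ with
$$\frac\gamma{4+2\gamma}<\kappa',\qquad(1-a)(2-\gamma\nu)<s.\tag{3.11}$$
For small $\delta>0$ let $\mathcal K_\delta(u,v)=\mathcal K(u,v)e^{-\delta|\log(v/u)|}$. This is a product of positive semidefinite kernels. The function $\Psi$ defined by $\Psi(\log(v/u))=-v^{1+\gamma}\partial_u\mathcal K_\delta(u,v)$ satisfies, by Lemma 2.3,
$$|\Psi(y)|\le(1+\delta)e^{-\delta|y|},\qquad\Psi(0-)=1+\delta\nu,\qquad\Psi(0+)=\gamma\nu-1-\delta\nu.$$

Let $h>0$ be so small that $\chi=e^{(1+\gamma)h}$ satisfies $a\chi<1$ and $\chi\le3/2$. Take vectors with
$$\langle y_m,y_n\rangle=h^{-1}\mathcal K_\delta(e^{hm},e^{hn})+\sqrt\delta\,e^{-\gamma hn}1_{\{m=n\}}.$$
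Shifting both indices by one multiplies this inner product by $e^{-\gamma h}$. Realizing the diagonal term on separate orthogonal coordinates gives a biorthogonal sequence with $\|y_n^*\|=\delta^{-1/4}e^{\gamma hn/2}$.

Define $x_n$ by (3.8), and put $d_n=\chi^{-n}$. We have
$$r_k:=\chi^k\langle y_0-y_1,y_k\rangle=\frac1h\int_1^{e^h}\Psi(hk-\log u)\,du+\sqrt\delta\,\big(1_{\{k=0\}}-e^h1_{\{k=1\}}\big).$$
By (3.9), $\Gamma_{mn}=\Phi(n-m)/\Phi(0)$, where $\Phi(k)=\sum_i\pi_i\chi^ir_{k-i}$ is summable over $k\in\mathbb Z$. As $h\to0$,
$$\Phi(0)\to1+\delta\nu+\sqrt\delta\,\pi_0,\qquad\Phi(1)\to1-\pi_0(2-\gamma\nu)+O(\sqrt\delta),$$
$$\limsup_{h\to0}\ \sup_{k\ne0,1}|\Phi(k)|\le1+\delta+\sqrt\delta\,\pi_1,$$
$$\frac{\|\Delta_m\|^2}{\langle\Delta_m,w_m\rangle}=(1-a)\frac{r_0-r_1/\chi}{\Phi(0)}\to(1-a)(2-\gamma\nu)+O(\sqrt\delta).$$
Recall that $\pi_1<\pi_0$, and note that $0<\pi_0(2-\gamma\nu)<2$. Fix first $\delta$ and then $h$ small. Then $\sup_{k\neq0}|\Phi(k)|<\Phi(0)$, and by (3.11) the last ratio is below $s$. This gives conditions 1 and 2 of Lemma 3.5, with $\xi_m=\xi_n'=0$ and with $\sigma,K$ independent of $L$.

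Lemma 2.3 gives $|\langle y_m,y_n\rangle|\le Ce^{hm}\chi^{-n}$, which implies condition 3. Condition 4 follows from
$$\|x_n\|\asymp e^{-\gamma hn/2},\qquad\|x_n^*\|\le Ce^{\gamma hn/2},\qquad d_n\|x_n^*\|\le Ce^{-(2+\gamma)hn/2}.$$
Lemma 3.5 now gives $R_{\ell^p}(N)\ge c\,\epsilon_Le^{-\gamma hL/2}$ for $L<N\le ce^{(2+\gamma)hL}$. For large $N$, the least $L$ satisfying the second inequality yields
$$R_{\ell^p}(N)\ge c(\log N)^{-q}N^{-\gamma/(4+2\gamma)}.$$
The claim follows from (3.11). □

*Remark 3.8* The lower bounds remain valid for any prescribed sequence $\rho_n\in[\rho,4)$ in place of $\rho$. The only change is to use $\rho_m/2$ instead of $s$ in (3.7).

## 4 Applications

Theorems 3.2 and 3.6 identify the safeguards that preserve a polynomial rate when the inertia is large.

**Corollary 4.1** *Let the nominal inertia satisfy $a>1-\rho/4$, and let $p$ be sufficiently large. Then $R_{\ell^p}(N)=O(N^{-c})$ for some $c>0$ if and only if $\epsilon_n=O(\theta^n)$ for some $\theta\in(0,1)$.*

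*Proof* Sufficiency follows from Theorem 3.2. Conversely, a polynomial rate and Theorem 3.6 give $\epsilon_{\lceil C\log N\rceil}=O(N^{-c})$. Since $\{\epsilon_n\}$ is nonincreasing, it decays geometrically. □

*Example 4.2* Take $\rho=2$, $\epsilon_n=(n+1)^{-2}$ and the largest admissible $\alpha_n$. The behavior of $\sup_ER_E(N)$ is as follows.

| Inertia | Worst-case behavior |
|---|---|
| $\alpha=0$ | polynomial, with exponent exactly $\kappa(2)=0.182\ldots$ |
| $\alpha=1/5$ | polynomial, with exponent at most $\kappa(5/2)=0.145\ldots$ |
| $\alpha=1/2$ | no polynomial rate |
| $1/2<\alpha<1$ | exact order $(\log N)^{-3/2}$ |

*Example 4.3* Examples 5.1 and 5.2 of [12] use $\epsilon_n=(n+1)^{-2}$, $\rho_n=3-1/(n+1)\ge5/2$ and $a=\alpha/2$. For $\alpha>3/4$, Theorem 3.6 and Remark 3.8 give $R_{\ell^p}(N)\ge c(\log N)^{-3/2}$ for these parameters, when $p$ and $N$ are large.

## 5 Conclusion

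A summable inertial term need not preserve the rate of the self-adaptive iteration. For affine problems with a source condition, the safeguard $(n+1)^{-q}$ and $a>1-\rho/4$, the best uniform guarantee in Tang's class of spaces has order $(\log N)^{1/2-q}$. For $2\le\rho<4$ and the same safeguard, zero inertia gives a strictly better worst-case exponent than any positive nominal inertia.

Three questions remain open here. We have not located the exact boundary of the polynomial regime, which lies between (3.5) and $a=1-\rho/4$. We have not shown that the exponent in Theorem 3.7 is attained when $a>0$ and $\rho/(1-a)<4$. Our lower bounds also say nothing about $p$ close to $2$.

## References

1. Alofi, A.S., Alsulami, S.M., Takahashi, W.: Strongly convergent iterative method for the split common null point problem in Banach spaces. J. Nonlinear Convex Anal. **17**, 311–324 (2016)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
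3. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
4. Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
5. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187 (1996)
6. Jin, Q.: Convergence rates of Landweber-type methods for inverse problems in Banach spaces. arXiv:2411.09113 (2024)
7. Klusowski, J.M., Siegel, J.W.: Sharp convergence rates for matching pursuit. arXiv:2307.07679 (2023)
8. Livshitz, E.D., Temlyakov, V.N.: Two lower estimates in greedy approximation. Constr. Approx. **19**, 509–523 (2003)
9. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
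10. Sil'nichenko, A.V.: Rate of convergence of greedy algorithms. Math. Notes **76**, 582–586 (2004)
11. Takahashi, W.: The split common null point problem in Banach spaces. Arch. Math. **104**, 357–365 (2015)
12. Tang, Y.: New inertial algorithm for solving split common null point problem in Banach spaces. J. Inequal. Appl. **2019**, 17 (2019)
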